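\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{Bounds for the Memory of Inexact Online Methods\\ for Variational Inequalities:\\ A Logarithmic Law and an Exact Chebyshev Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

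\begin{abstract}
In this paper, we determine how many vectors a first-order method must store in order to solve, or track, a strongly monotone variational inequality with condition number $\kappa$ when the operator is evaluated with relative error $\delta$. For every fixed $\delta\in(0,1)$ the answer is $\Theta(\log\kappa)$. A method that stores fewer vectors cannot guarantee any reduction of the initial error, however long it runs. This holds even if its coefficients vary arbitrarily in time and adapt continuously to the inner products it observes. For methods with constant coefficients we find the exact threshold. Storing $n$ vectors suffices if $\kappa<T_{2n-1}(1/\delta)$, where $T_k$ is the Chebyshev polynomial, and for $\delta\le\sqrt3/2$ this condition is also necessary. The case $n=1$ is the known restriction $\delta<1/\kappa$ for gradient descent-ascent. Two vectors already tolerate errors up to about $(4/\kappa)^{1/3}$, compared with the order $\kappa^{-1/2}$ known for the extragradient method. The methods attaining the threshold apply to nonlinear, drifting operators, and we bound their tracking error.
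\end{abstract}

\section{Introduction}\label{sec:intro}

Control theory gives a useful picture of an iterative algorithm. The stored vectors are the state of a linear system, the oracle closes a feedback loop around it, and quadratic constraints record what is known about the oracle \cite{MR,LRP}. An error in the oracle is simply one more constraint \cite{HSL,Gannot}. Syed, Dall'Anese and Hu \cite{SDH} brought this approach to online problems and solved the resulting semidefinite programs in closed form for methods whose state is a single vector. Such an analysis starts from a given state-space model. It does not say whether a restriction in the final bound can be removed by a better model of the same size, or how large the state has to be. In this paper, we answer these questions for the restriction that \cite{SDH} places on relative errors in variational inequalities.

To describe the issue, let $F_t:\R^p\to\R^p$ be $m$-strongly monotone and $L$-Lipschitz, and put $\kappa=L/m$. The inexact online gradient descent (OGD) method for the equation $F_t(x)=0$ is
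\begin{equation}\label{eq:OGD}
x_{t+1}=x_t-\alpha\,(F_t(x_t)+v_t),\qquad \norm{v_t}\le\delta\norm{F_t(x_t)}.
\end{equation}
For minimax problems this is gradient descent-ascent. The tracking bound in \cite[Section 3.3]{SDH} contracts only when $\delta<1/\kappa$. Vasin et al.\ \cite{Vasin} showed that \eqref{eq:OGD} does need this restriction, and that the extragradient method, which stores two vectors, tolerates errors of order $\kappa^{-1/2}$. Both tolerances vanish as $\kappa$ grows. In contrast, one vector is enough for every $\delta<1$ when the operator is a fixed gradient \cite{Polyak}. It is natural to look for a method with a few stored vectors that is equally robust on monotone operators. We show that the number of vectors must grow with $\kappa$, and we find the rate of growth. The contributions are the following.
\begin{enumerate}
\item We prove that $\Theta(\log\kappa)$ stored vectors are necessary and sufficient for every fixed $\delta\in(0,1)$ (Theorem~\ref{th:general} and Corollary~\ref{cor:law}). The lower bound places no limit on the number of iterations. It covers time-varying and continuously adaptive coefficients, and the hard instances are regularized bilinear games.
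\item We determine the error tolerance of stationary methods with $n$ stored vectors. It is exactly
\begin{equation}\label{eq:threshold}
\delta_n(\kappa)=1\Big/\cosh\Big(\frac{\arccosh\kappa}{2n-1}\Big)
\end{equation}
whenever this number is at most $\sqrt3/2$ (Theorem~\ref{th:stationary}). For fixed $n$ it behaves like $2(2\kappa)^{-1/(2n-1)}$, so every additional vector improves the exponent.
\item We attain \eqref{eq:threshold} by adding $n-1$ moving-average anchors to \eqref{eq:OGD}. For this method we derive tracking error and dynamic regret bounds under drift, relative errors and absolute errors (Theorem~\ref{th:tracking}).
\end{enumerate}

\noindent\emph{Related work.}
The closest results are those of \cite{SDH,Vasin} described above. They concern particular methods, and the extragradient result in \cite{Vasin} needs only quasi-strong monotonicity. Vasin and Gasnikov \cite{VG} prove iteration lower bounds for minimization with relative errors by perturbing eigenvalues in the complex plane. We use the same type of planar instance in Section~\ref{sec:stationary}, together with the characteristic-polynomial view of stationary methods \cite{ASS,Azizian}. Existing memory lower bounds in convex optimization \cite{Marsden,BZJ} count bits and show that small memory costs additional queries. The Faber--Manteuffel theorem \cite{FM} limits when short recurrences can be optimal for linear systems. In these results a small memory costs speed or optimality, whereas here it rules out any guarantee of progress.

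Our method combines several known ideas. One moving-average anchor appears in smoothed gradient descent-ascent \cite{ZXSL}. Anchors with geometrically growing weights appear in recursive regularization \cite{AZ,CL}, and geometrically spaced lead-lag filters are a standard way to hold a phase margin over many scales \cite{Oustaloup}. The analysis uses symmetric Zames--Falb multipliers \cite{ZF} and the homotopy argument of \cite{MR}. The general lower bound starts from a lossless S-procedure in the spirit of \cite{MT} and from the low-rank structure of time-varying systems \cite{DV}. It also uses a resolvent estimate of Phragm\'en--Lindel\"of type, as in the theory of Volterra operators \cite{GK}. Its main new step is the rank reduction in Lemma~\ref{lem:rank}.

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, the spectral norm and the $\ell^2$ norm of a sequence. The nuclear norm is $\norm{\cdot}_*$, and $\one$ is the all-ones vector. The $d$-th largest singular value of $G$ is $s_d(G)$, taken to be zero if $G$ has fewer than $d$ rows. The strictly lower triangular part of $G$ is $\tril(G)$. Comparing with the Frobenius norm gives $\norm{\tril(G)}\le\norm{G}_*$. For an interval $J$ of indices, $G_J$ is the corresponding principal submatrix. The Fourier transform of a sequence is $\hat x(\theta)=\sum_t x_te^{-it\theta}$. The Chebyshev polynomials satisfy $T_k(\cosh h)=\cosh kh$.

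\subsection{Problem setting}
Dividing the operator by $m$, we assume throughout that $m=1$ and $L=\kappa>1$. Let $\mathcal M(\kappa)$ be the set of maps $F:\R^p\to\R^p$, in any dimension $p$, such that
\[
\ip{F(x)-F(y)}{x-y}\ge\norm{x-y}^2,\qquad \norm{F(x)-F(y)}\le\kappa\norm{x-y}\qquad\text{for all }x,y.
\]
Let $F_t\in\mathcal M(\kappa)$, and let $x_t^*$ be its zero. At time $t$ the method queries a point $x_t$ and receives $g_t=F_t(x_t)+v_t$. For some $\delta\in(0,1)$, the errors and the drift satisfy
\begin{equation}\label{eq:model}
\norm{v_t}\le\delta\norm{F_t(x_t)}+c_t,\qquad \sup_x\norm{F_{t+1}(x)-F_t(x)}\le\sigma_t .
\end{equation}
The first condition includes the error model of \cite[Section 3.3]{SDH}. The second implies, and is stronger than, the bound $\norm{x_{t+1}^*-x_t^*}\le\sigma_t$ used there. Our lower bounds concern the \emph{static problem}, in which $\sigma_t=c_t=0$, so they apply to either drift model.

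An \emph{$n$-register method} stores $n$ points, stacked as $\xi_t\in\R^{np}$. It starts from $\xi_0=\one\otimes x_0$ and iterates
\begin{equation}\label{eq:method}
x_t=(C_t\otimes I_p)\xi_t,\qquad \xi_{t+1}=(A_t\otimes I_p)\xi_t+(B_t\otimes I_p)g_t .
\end{equation}
Here $A_t\in\R^{n\times n}$, $B_t\in\R^{n\times1}$ and $C_t\in\R^{1\times n}$. We require $A_t\one=\one$ and $C_t\one=1$, which makes the method independent of the choice of origin. A direction, such as a momentum or an old oracle answer, is stored as a difference of two registers. We distinguish three classes, each containing the previous one.
\begin{itemize}
\item \emph{Stationary} methods have constant coefficients $(A,B,C)$.
\item \emph{Scheduled} methods have arbitrary coefficient sequences fixed in advance.
\item In \emph{adaptive} methods, $C_t$ is a continuous function of the Gram matrix of $g_0,\dots,g_{t-1}$, and $(A_t,B_t)$ is a continuous function of the Gram matrix of $g_0,\dots,g_t$. These functions may depend on $t$ in any way.
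\end{itemize}
All coefficients may depend on $\kappa$ and $\delta$, and scalar storage is free. The extragradient, optimistic, momentum and Halpern iterations fit this model with a bounded number of registers. So do their restarted versions with prescribed restart times, and regularized Anderson acceleration with a fixed window.

\section{Preliminaries: Quadratic constraints for inexact monotone oracles}\label{sec:prelim}

We need two facts about quadratic constraints, one for upper bounds and one for lower bounds. Call $M(\theta)=w_0+\sum_{j\ge1}w_j(1-\cos j\theta)$ a \emph{multiplier} if the $w_j$ are nonnegative and summable.

\begin{proposition}\label{prop:IQC}
Let $F\in\mathcal M(\kappa)$ with $F(0)=0$, let $x\in\ell^2(\mathbb Z;\R^p)$, and put $f_t=F(x_t)$. For every multiplier $M$,
\[
\int_{-\pi}^{\pi}M\big(\re\ip{\hat f}{\hat x}-\norm{\hat x}^2\big)\,d\theta\ge0,\qquad
\int_{-\pi}^{\pi}M\big(\kappa^2\norm{\hat x}^2-\norm{\hat f}^2\big)\,d\theta\ge0 .
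\]
\end{proposition}
\begin{proof}
For $M=1-\cos j\theta$, sum the inequalities defining $\mathcal M(\kappa)$ over the pairs $(x_t,x_{t-j})$ and apply Parseval's identity. For $M=1$, use the pairs $(x_t,0)$.
\end{proof}

The second fact is that in high dimension a guarantee of progress always comes with a dissipation inequality. Put $\bar\omega=\sqrt{\kappa^2-1}$, identify $\R^2$ with $\C$, and consider the operators
\begin{equation}\label{eq:skew}
F(x)=\diag(1+i\omega_1,\dots,1+i\omega_q)\,x,\qquad \omega_j\in[-\bar\omega,\bar\omega].
\end{equation}
They belong to $\mathcal M(\kappa)$. They are the descent-ascent fields of the games $\sum_j(\frac12y_j^2-\omega_jy_jz_j-\frac12z_j^2)$. A \emph{failing run} of length $N$ is a run of the method on such an operator with
\[
\norm{v_t}\le\delta\norm{F(x_t)}\quad(0\le t<N),\qquad \norm{x_N}\ge\norm{x_0}=1 .
\]

\begin{proposition}\label{prop:alternative}
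Suppose that a scheduled method has no failing run of length $N\ge1$. Then there are $\lambda_0,\dots,\lambda_{N-1}>0$ with the following property. For every $|\omega|\le\bar\omega$ and every nonzero $(x_0,v)\in\C^{1+N}$, the scalar run with $g_t=(1+i\omega)x_t+v_t$ satisfies
\begin{equation}\label{eq:dissipation}
|x_N|^2-|x_0|^2+\sum_{t<N}\lambda_t\big(\delta^2(1+\omega^2)|x_t|^2-|v_t|^2\big)<0 .
\end{equation}
\end{proposition}
\begin{proof}
To each scalar run with $|x_0|^2+\norm v^2=1$, assign the vector in $\R^{1+N}$ with entries $|x_N|^2-|x_0|^2$ and $\delta^2(1+\omega^2)|x_t|^2-|v_t|^2$ for $t<N$. Let $\mathcal S$ be the convex hull of these vectors. It is compact.

Suppose that a convex combination with weights $\mu_j$ lies in the nonnegative orthant. Scale the $j$-th run by $\sqrt{\mu_j}$ and take the direct sum. The resulting run has $\norm{v_t}\le\delta\norm{F(x_t)}$ and $\norm{x_N}\ge\norm{x_0}$. If $x_0$ were zero, induction on $t$ would give $x_t=v_t=0$, contrary to the normalization. After rescaling we therefore have a failing run, which is excluded.

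Hence $\mathcal S$ is strictly separated from the orthant, and some nonnegative vector has a negative inner product with every point of $\mathcal S$. By compactness we can make all its entries positive. Dividing by the first entry gives \eqref{eq:dissipation}.
\end{proof}

\section{Tracking error bounds for inexact OGD with moving anchors}\label{sec:upper}

We begin with the upper bound. The method stores the query point and $n-1$ anchors, all initialized at $x_0$:
\begin{equation}\label{eq:anchors}
x_{t+1}=x_t-\alpha\Big(g_t+\sum_{k=1}^{n-1}\gamma_k(x_t-z_t^k)\Big),\qquad
z_{t+1}^k=z_t^k+\beta_k(x_t-z_t^k).
\end{equation}
This is a stationary $n$-register method. To choose its parameters, fix a design level $\bar\delta\in(\delta,1)$ and a large number $\Theta$. Put $h=\arccosh(1/\bar\delta)$ and
\begin{equation}\label{eq:parameters}
\begin{gathered}
u_k=\bar\delta\cosh((2k+1)h),\qquad \Delta_k=u_k-u_{k-1},\qquad \nu_k=\Theta^{2(k-n)-1},\\
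\alpha=\frac1{\Theta u_{n-1}},\qquad \beta_k=\frac{2\nu_k}{2+\nu_k},\qquad \gamma_k=\Big(1-\frac{\beta_k}2\Big)\Delta_k .
\end{gathered}
\end{equation}
Note that $u_0=1$. The anchors move on widely separated time scales. Seen from a faster scale, the $k$ slowest anchors are almost fixed, and they raise the strong monotonicity constant from $1$ to about $u_k$. The fastest scale is then an instance of \eqref{eq:OGD}, which needs $u_{n-1}>\delta\kappa$.

Let $\Psi$ be the convolution operator on $\ell^2(\mathbb Z;\R^p)$ that recovers $-g$ from $x$ in \eqref{eq:anchors}:
\[
(\Psi x)_t=\frac{x_{t+1}-x_t}{\alpha}+\sum_{k=1}^{n-1}\gamma_k\Big(x_t-\sum_{j\ge1}\beta_k(1-\beta_k)^{j-1}x_{t-j}\Big).
\]

\begin{lemma}\label{lem:certificate}
Let $\kappa\le T_{2n-1}(1/\bar\delta)$ and $\eta>0$. If $\Theta$ exceeds a bound that depends only on $\bar\delta$ and $\eta$, then all $x$ and $f$ as in Proposition~\ref{prop:IQC} satisfy
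\[
\bar\delta\norm f\le\norm{\Psi x+f}+\eta\norm{\Psi x+x}.
\]
\end{lemma}
\begin{proof}
We use one static certificate for each time scale and join them with multipliers. The details are in Appendix~\ref{app:certificate}.
\end{proof}

\begin{theorem}\label{th:tracking}
Let $\delta<\bar\delta<1$. There are constants $\Theta$ and $C$, depending only on $\delta$ and $\bar\delta$, such that the following holds whenever $\kappa\le T_{2n-1}(1/\bar\delta)$. Under \eqref{eq:model}, the method \eqref{eq:anchors}--\eqref{eq:parameters} satisfies
\begin{equation}\label{eq:tracking}
\norm{x_t-x_t^*}\le C^n\Big(\rho^t\norm{x_0-x_0^*}+\sum_{s<t}\rho^{t-1-s}(\sigma_s+c_s)\Big),\qquad \rho=1-C^{-n}.
\end{equation}
\end{theorem}
\begin{proof}
Take $\Theta\ge2$ from Lemma~\ref{lem:certificate} with $\eta=(\bar\delta-\delta)/6$. The constant $C$ may increase from line to line. We first consider a fixed $F$ with $F(0)=0$, an arbitrary initial state $\xi_0=(x_0,z_0^1,\dots,z_0^{n-1})$, and answers of the form
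\begin{equation}\label{eq:answers}
g_t=(I+E_t)F(x_t)+r_t,\qquad \norm{E_t}\le\delta .
\end{equation}

\emph{Step 1: square-summable trajectories.} Assume that $x,r\in\ell^2$, and extend $x$, $g$, $r$ by zero to negative times. Then $\Psi x=-g+d$. Here $d_{-1}=x_0/\alpha$, $d_t=\sum_k\gamma_k(1-\beta_k)^tz_0^k$ for $t\ge0$, and $d_t=0$ otherwise, so $\norm d\le C^n\norm{\xi_0}$. Since $\norm x\le\norm f$, we have
\[
\norm{\Psi x+f}\le\delta\norm f+\norm{r-d},\qquad \norm{\Psi x+x}\le3\norm f+\norm{r-d}.
\]
Lemma~\ref{lem:certificate} gives $\norm x\le\norm f\le3\norm{r-d}/(\bar\delta-\delta)$. Each anchor satisfies $\norm{z^k}\le\norm x+\beta_k^{-1/2}\norm{z_0^k}$. With $\Gamma=C^n$, we obtain the case $T=\infty$ of
\begin{equation}\label{eq:l2}
\sum_{t\le T}\norm{\xi_t}^2\le\Gamma\Big(\norm{\xi_0}^2+\sum_{t<T}\norm{r_t}^2\Big).
\end{equation}

\emph{Step 2: all trajectories.} For $\tau\in[0,1]$, replace $E_t$ by $\tau E_t$ and $F$ by $\tau F+(1-\tau)I\in\mathcal M(\kappa)$. Call $\tau$ good if $r\in\ell^2$ implies $x\in\ell^2$ for every initial state. For a good $\tau$, truncating $r$ and applying Step 1 proves \eqref{eq:l2} for every $r$ and every finite $T$.

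At $\tau=0$ the system is linear. Its matrix is irreducible, and it is nonnegative because $\alpha(1+\sum_k\gamma_k)\le1/\Theta$. One row sum is $1-\alpha$ and the others are $1$. The spectral radius is therefore below $1$, so $0$ is good.

Changing $\tau$ to $\tau'$ changes the answer at $x_t$ by at most $5\kappa|\tau-\tau'|\norm{x_t}$. Suppose that $\tau$ is good and $100\,\Gamma\kappa^2|\tau-\tau'|^2\le1$. Counting the change as part of $r_t$ in \eqref{eq:l2}, we find that a trajectory for $\tau'$ satisfies
\[
\sum_{t\le T}\norm{\xi_t}^2\le\Gamma\norm{\xi_0}^2+2\Gamma\norm r^2+\frac12\sum_{t<T}\norm{\xi_t}^2 .
\]
Thus $\tau'$ is good. After finitely many steps we reach $\tau=1$, so \eqref{eq:l2} holds for every trajectory of \eqref{eq:answers}.

\emph{Step 3: contraction and drift.} Let $T=\lceil4\Gamma^2\rceil$ and $R^2=\sum_{t<T}\norm{r_t}^2$. By \eqref{eq:l2}, some $s<T$ has $\norm{\xi_s}^2\le\Gamma(\norm{\xi_0}^2+R^2)/T$. Applying \eqref{eq:l2} again from time $s$ gives
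$\norm{\xi_T}\le\frac12\norm{\xi_0}+C^nR$.

Now let $F_t$ vary as in \eqref{eq:model}, and put $e_t=\norm{\xi_t-\one\otimes x_t^*}$. From any time $t_0$ onward, the answers have the form \eqref{eq:answers} with $F=F_{t_0}$ and $\norm{r_t}\le c_t+2\sum_{t_0\le s<t}\sigma_s$. The solution moves by at most $\sum_{t_0\le s<t}\sigma_s$. With $b_t=\sum_{t_0\le s<t}(\sigma_s+c_s)$, we get
\[
e_t\le\sqrt\Gamma\,e_{t_0}+C^nb_t\quad(t_0\le t\le t_0+T),\qquad e_{t_0+T}\le\tfrac12e_{t_0}+C^nb_{t_0+T}.
\]
Chaining these bounds over $t_0=0,T,2T,\dots$ gives \eqref{eq:tracking} with rate $2^{-1/T}$, which is at most $1-C^{-n}$ for large enough $C$.
\end{proof}

If $\kappa<T_{2n-1}(1/\delta)$, a suitable $\bar\delta$ exists by continuity. Hence $n$ registers give linear convergence for every $\delta<\delta_n(\kappa)$, although the rate we obtain deteriorates near the threshold. For fixed $\delta$ we may instead take $\bar\delta=(1+\delta)/2$ and the least admissible $n$. Then $n=O(\log\kappa)$, and $C^n$ is polynomial in $\kappa$.

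\begin{remark}[Dynamic regret]
Young's convolution inequality applied to \eqref{eq:tracking} gives, with a larger $C$,
\[
\sum_{t\le T}\norm{x_t-x_t^*}^2\le C^n\Big(\norm{x_0-x_0^*}^2+\sum_{t<T}(\sigma_t^2+c_t^2)\Big).
\]
When the $F_t$ are gradients of cost functions, the dynamic regret is at most $\kappa/2$ times this sum.
\end{remark}

\section{Exact memory bounds for stationary methods}\label{sec:stationary}

Next we show that \eqref{eq:anchors} makes the best possible use of its registers among stationary methods. Planar instances are enough for this. For $a\in[1,\kappa]$, define the disk
\[
\mathcal D_a=\{\zeta\in\C:\ |\zeta-i\sqrt{a^2-1}|\le\delta a\}.
\]
For $\zeta\in\mathcal D_a$, the answers $g_t=(1+\zeta)x_t$ have relative error at most $\delta$ for the operator $F(x)=(1+i\sqrt{a^2-1})x$. Let $\mathcal D$ be the union of these disks. It contains $0$ and does not contain $-1$.

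\begin{lemma}\label{lem:chain}
Suppose that a stationary $n$-register method, started at $x_0=1$ with answers $g_t=(1+\zeta)x_t$, has $x_t\to0$ for every $\zeta\in\mathcal D$. Then there are $d\le n$ and real numbers $e_0=1,e_1,\dots,e_d$, at least one of them negative, such that
\begin{equation}\label{eq:chain}
\re\big[(1+\zeta e_{k+1})\overline{(1+\zeta e_k)}\big]>0\qquad\text{for all }\zeta\in\mathcal D\text{ and }0\le k<d .
\end{equation}
\end{lemma}
\begin{proof}
Write $-C(zI-A)^{-1}B=Q(z)/P(z)$ in lowest terms, with $\deg Q<\deg P=d\le n$. Since $A\one=\one$ and $C\one=1$,
\[
\sum_{t\ge0}x_tz^{-t}=\frac{z\,P(z)}{(z-1)P_\zeta(z)},\qquad P_\zeta=P+(1+\zeta)Q .
\]
This function has no pole in $|z|\ge1$, and $P_\zeta$ is coprime to $P$. Hence $P(1)=0$, and all zeros of $P_\zeta$ lie in $|z|<1$. It follows that
\[
H_\zeta(s)=(1-s)^dP_\zeta\Big(\frac{1+s}{1-s}\Big)=\sum_{k=0}^d(a_k+\zeta b_k)s^k
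\]
has degree $d$ and all its zeros in $\re s<0$. The numbers $a_k,b_k$ are real. We have $a_0=b_0$ because $P(1)=0$, and $\sum_kb_k=0$ because $\deg Q<d$.

For $k<d$, the Gauss--Lucas theorem places the zeros $s_j$ of the derivative $H_\zeta^{(k)}$ in $\re s<0$. Therefore $a_k+\zeta b_k\ne0$, and
\[
(k+1)\,\frac{a_{k+1}+\zeta b_{k+1}}{a_k+\zeta b_k}=\frac{H_\zeta^{(k+1)}(0)}{H_\zeta^{(k)}(0)}=-\sum_j\frac1{s_j}
\]
has positive real part. Taking $\zeta=0$ shows that the $a_k$ are nonzero and share a sign. The numbers $e_k=b_k/a_k$ now have the stated properties.
\end{proof}

When $e_k$ and $e_{k+1}$ are positive, \eqref{eq:chain} says that $\mathcal D$ misses the closed disk whose diameter joins $-1/e_k$ and $-1/e_{k+1}$. A method of order $n$ thus yields a chain of at most $n$ disks leading from $-1$ to $\infty$ while avoiding $\mathcal D$. We compare it with the chain in which each disk is as large as possible.

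\begin{theorem}\label{th:stationary}
Let $0<\delta\le\sqrt3/2$. There is a stationary $n$-register method that converges on every static problem with $F\in\mathcal M(\kappa)$ and relative error $\delta$ if and only if
\begin{equation}\label{eq:cheb}
\kappa<T_{2n-1}(1/\delta).
\end{equation}
For $\sqrt3/2<\delta<1$, condition \eqref{eq:cheb} is sufficient, and $\kappa<\big((1-\delta^2)^{-1/2}-1\big)T_{2n-1}(1/\delta)$ is necessary.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{th:tracking}. For necessity, now put $h=\arccosh(1/\delta)$ and $u_k=\delta\cosh((2k+1)h)$. Note that $\coth h=(1-\delta^2)^{-1/2}$, which is at most $2$ exactly when $\delta\le\sqrt3/2$. So it suffices to derive a contradiction from Lemma~\ref{lem:chain} when
\[
\kappa\ge\max\{1,\coth h-1\}\cosh((2n-1)h).
\]
Under this assumption $u_{n-1}\le\delta\kappa$, and
\begin{equation}\label{eq:range}
\frac{\sinh((2n-2)h)}{\sinh h}=\coth h\,\sinh((2n-1)h)-\cosh((2n-1)h)\le\kappa .
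\end{equation}

For $1\le k\le n-1$, let $\mathcal B_k$ be the closed disk with diameter $[-u_k,-u_{k-1}]$. Put $a=\sinh(2kh)/\sinh h$, which lies in $[1,\kappa]$ by \eqref{eq:range}. The disk $\mathcal B_k$ has center $-\cosh(2kh)$ and radius $\delta a\sinh^2h$. The distance between the centers of $\mathcal B_k$ and $\mathcal D_a$ is
\[
\sqrt{\cosh^2(2kh)+a^2-1}=a\cosh h=\delta a\sinh^2h+\delta a .
\]
This is the sum of their radii, so $\mathcal B_k$ meets $\mathcal D$.

Choose $j\le n-1$ with $e_0,\dots,e_j>0\ge e_{j+1}$. We claim that $1/e_k\le u_k$ for $k\le j$. This holds for $k=0$. If it holds for $k-1$ and fails for $k$, then the disk with diameter $[-1/e_k,-1/e_{k-1}]$ contains $\mathcal B_k$. It therefore meets $\mathcal D$, contrary to \eqref{eq:chain}.

Hence $1/e_j\le u_{n-1}\le\delta\kappa$, so $\zeta=-1/e_j+i\bar\omega$ belongs to $\mathcal D_\kappa$. At this point the left side of \eqref{eq:chain} with $k=j$ equals $e_je_{j+1}\bar\omega^2\le0$. This is the required contradiction.
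\end{proof}

\begin{remark}
For $n=1$, condition \eqref{eq:cheb} is the restriction $\delta<1/\kappa$ of \cite{SDH,Vasin}. For $n=2$ it reads $\kappa<4\delta^{-3}-3\delta^{-1}$. When $\kappa=10^6$, the tolerances for $n=1,\dots,5$ are approximately $10^{-6}$, $0.016$, $0.11$, $0.25$ and $0.38$.
\end{remark}

\section{Memory bounds for time-varying and adaptive methods}\label{sec:general}

A time-varying method has no characteristic polynomial, and it can reuse one register on different time scales. We therefore study the matrix that maps oracle answers to queries. Proposition~\ref{prop:alternative} will lead to a strictly lower triangular matrix $K$ such that
\begin{equation}\label{eq:resolvent}
\norm{\omega K(I+i\omega K)^{-1}}\le1/\delta\qquad\text{for all }\omega\in[-1,1].
\end{equation}
Convergence forces $\norm K$ to be at least about $\kappa$, while the memory limit makes $K$ the triangular part of a matrix of rank $n$. We show that these properties are incompatible when $n$ is small.

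\subsection{Analysis of triangular matrices under a resolvent bound}

Restriction to an interval preserves products and inverses of lower triangular matrices and does not increase norms. Hence \eqref{eq:resolvent} passes to every $K_J$. It also passes to $K/\varrho$ for $\varrho\ge1$. Our first lemma says that the norm grows sublinearly when intervals are joined.

\begin{lemma}\label{lem:growth}
Let $K$ be strictly lower triangular and satisfy \eqref{eq:resolvent}. Suppose that its index set is split into $l$ intervals $J$, each with $\norm{K_J}\le\varrho$, where $\varrho\ge1$. Then
\[
l\ge(\delta/14)^3\,(\norm K/\varrho)^{1+\delta/8}.
\]
\end{lemma}
\begin{proof}
We may assume that $\varrho=1$ and $X:=\norm K\ge2$. We bound the matrix polynomial $R(z)=(I+zK)^{-1}$ on the disk $|z|\le1/2$ in two ways.

First write $K=K_d+K_o$, where $K_d$ is the block diagonal part. The matrix $(I+zK_d)^{-1}K_o$ is strictly block lower triangular, so its $l$-th power vanishes. Since $\norm{(I+zK_d)^{-1}}\le2$ and $\norm{K_o}\le X+1$, the Neumann series gives
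\[
\norm{R(z)}\le2\sum_{j<l}(X+1)^j\le X^{2l}=e^U,\qquad U:=2l\ln X>1 .
\]
Second, suppose that $|\re z|\le\frac\delta2|\omega|$, where $\omega=\im z$. By \eqref{eq:resolvent}, $\norm{R(i\omega)}\le2/\delta$ and $\norm{(\re z)KR(i\omega)}\le1/2$. Hence $\norm{R(z)}\le4/\delta$.

Let $\beta=1+\delta/4$. Since $\pi/2-\pi/(2\beta)\le\pi\delta/8$ and $\tan(\pi\delta/8)\le\delta/2$, the second bound holds outside the two sectors $|\arg(\pm z)|<\pi/(2\beta)$. The map $w=(\pm2z)^\beta$ takes each of these sectors of the disk to the right half of the unit disk. There the harmonic measure of the circular arc is
\[
\frac2\pi\arctan\frac{2\re w}{1-|w|^2}\le\frac4\pi\arctan|w|\le2|w|.
\]
The function $\ln\norm{R(z)}$ is subharmonic, so the maximum principle yields
\[
\ln\norm{R(z)}\le\ln(4/\delta)+2U|2z|^\beta\qquad(|z|\le1/2).
\]
Cauchy's estimate on the circle $|z|=U^{-1/\beta}/2$ now gives $X=\norm{R'(0)}\le(60/\delta)U^{1/\beta}$. Using $\ln X\le(8/\delta)X^{\delta/8}$, we conclude that
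\[
X^{1+\delta/8}\le(60/\delta)^{5/4}(16/\delta)\,l\le(14/\delta)^3\,l.\qedhere
\]
\end{proof}

A nuclear norm, on the other hand, can be divided by $l$ by cutting time into $O(l)$ intervals. A component of bounded nuclear norm therefore becomes negligible, relative to $K$, on a suitable subinterval. This lets us remove the registers one at a time, losing a constant factor in norm for each. Put
\[
D=(200/\delta)^{24/\delta}.
\]

\begin{lemma}\label{lem:rank}
If $K=\tril(G)$ satisfies \eqref{eq:resolvent} and $\rank G\le n$, then $\norm K<D^n$.
\end{lemma}
\begin{proof}
Say that an interval $J$ has \emph{order at most $d$} if $G_J=G'+G''$ with $\rank G'\le d$ and $\norm{G''}_*\le\norm{K_J}/20$. If $K_J\ne0$, then $G'\neq0$ in every such splitting, because $\norm{\tril(G'')}\le\norm{G''}_*$. The whole index set has order at most $n$. If $\norm K\ge D^n$, then $n$ applications of the following claim give an interval of order $0$ with $K_J\neq0$, which is impossible.

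\emph{Claim. If $J$ has order at most $d$ and $r:=\norm{K_J}\ge D$, then some subinterval $J'$ has order at most $d-1$ and $\norm{K_{J'}}\ge r/D$.}

We may assume that $\rank G'=d\ge1$. Factor $G'=UV$ with inner dimension $d$. Put $K'=\tril(G')$ and $r'=\norm{K'}$, so that $0.95r\le r'\le1.05r$.

\emph{Step 1: localizing the norm.} Cut $J$ from left to right into intervals $J_1,\dots,J_q$. End $J_i$ as soon as $s_d(G'_{J_i})\ge3r'$, or when $J$ is exhausted. Let $U_i$ be the rows of $U$, and $V_i$ the columns of $V$, indexed by $J_i$. Then $K'$ has blocks $K'_{ij}=U_iV_j$ for $i>j$. For $i<q$ both $U_i$ and $V_i$ have rank $d$, so the pseudoinverse satisfies $V_i(U_iV_i)^+U_i=I_d$. For $i\ge j+2$ this gives
\[
K'_{ij}=K'_{i,i-1}\,(G'_{J_{i-1}})^+\,K'_{i-1,j},\qquad\text{and hence}\qquad \norm{K'_{ij}}\le\tfrac13\norm{K'_{i-1,j}} .
\]
The $k$-th block subdiagonal of $K'$ thus has norm at most $3^{1-k}r'$, and those with $k\ge2$ contribute at most $r'/2$ in total. So some block on the diagonal or on the first subdiagonal has norm at least $r'/4$. There is therefore an interval $I$, made of at most two consecutive $J_i$, with
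\[
\norm{K_I}\ge r'/4-r/20\ge r/6 .
\]

\emph{Step 2: lowering the rank.} For each $J_i\subset I$, let $J_i^-$ be $J_i$ without its last index. By construction $s_d(G'_{J_i^-})<3r'$. Move the $d$-th singular component of $G'_{J_i^-}$ into the remainder. This writes $G_{J_i^-}$ as a matrix of rank at most $d-1$ plus a matrix $E$ with
\[
\norm E_*\le3r'+r/20\le3.2r .
\]

\emph{Step 3: shrinking the remainder.} By the singular value decomposition, $E_{ts}=\ip{a_t}{b_s}$ for vectors with $\sum_t\norm{a_t}^2=\sum_t\norm{b_t}^2=\norm E_*$. Give the index $t$ the mass $(\norm{a_t}^2+\norm{b_t}^2)/2$. On any subinterval, the nuclear norm of $E$ is at most the mass of that subinterval.

Cut $J_i^-$ from the left by taking, in turn, a maximal interval of mass at most $r/(20D)$, possibly empty, and then a single index. Each such pair has mass above $r/(20D)$, so there are at most $128D+1$ pieces. Including the removed last indices, we have split $I$ into at most $260D$ intervals.

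Suppose that $K$ has norm at most $r/D$ on each of them. Since $r/D\ge1$, Lemma~\ref{lem:growth} applies to $K_I$ and gives
\[
260D\ge(\delta/14)^3(D/6)^{1+\delta/8}.
\]
This implies $D\le6(163/\delta)^{24/\delta}$, contrary to the definition of $D$. So some piece $J'$ has $\norm{K_{J'}}>r/D$. It is not a single index, because $K$ has zero diagonal. Hence $\norm{E_{J'}}_*\le r/(20D)\le\norm{K_{J'}}/20$, and $J'$ has order at most $d-1$.
\end{proof}

\subsection{Analysis of general \texorpdfstring{$n$}{n}-register methods}

We can now prove the main lower bound. The passage from scheduled to adaptive methods uses Kakutani's theorem \cite{Kakutani}. It states that a set-valued map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

\begin{theorem}\label{th:general}
Let $0<\delta<1$ and $\sqrt{\kappa^2-1}>(200/\delta)^{24n/\delta}$. For every adaptive $n$-register method and every $N\ge1$, there is a static problem of the form \eqref{eq:skew}, of dimension $p\le(N+2)^2$ and with relative error at most $\delta$, on which
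\[
\norm{x_N-x^*}\ge\norm{x_0-x^*}=1 .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: scheduled methods.} Suppose that a scheduled method has no failing run of length $N$. Take the weights $\lambda_t$ from Proposition~\ref{prop:alternative} and extend them periodically. Restart the method every $N$ steps by copying its output into all registers. The copy can be merged into the preceding update, so this is again an $n$-register method. Run it for $k$ periods.

For a scalar run write $g_t=x_t+w_t$. Then $\xi_{t+1}=\tilde A_t\xi_t+B_tw_t$ with $\tilde A_t=A_t+B_tC_t$. From $\xi_0=0$ we get $x=-K_0w$, where $K_0$ is strictly lower triangular of size $kN$ and
\[
(K_0)_{ts}=-C_t\tilde A_{t-1}\cdots\tilde A_{s+1}B_s\qquad(s<t).
\]
Put $\Lambda=\diag(\lambda_t)$ and $K=\bar\omega\Lambda^{1/2}K_0\Lambda^{-1/2}$. For $w=i\omega x+v$ we have $x=-K_0(I+i\omega K_0)^{-1}v$. Summing \eqref{eq:dissipation} over the periods gives
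\[
\delta\sqrt{1+\omega^2}\,\norm{\Lambda^{1/2}x}\le\norm{\Lambda^{1/2}v}\qquad(|\omega|\le\bar\omega).
\]
Hence $K$ satisfies \eqref{eq:resolvent}, with the strictly smaller bound $\bar\omega/(\kappa\delta)$.

Replace each $\tilde A_t$ by $\tilde A_t+\epsilon I$. For small $\epsilon>0$ these matrices are invertible, and the perturbed $K$ still satisfies \eqref{eq:resolvent}. With $\Pi_t=(\tilde A_{t-1}+\epsilon I)\cdots(\tilde A_0+\epsilon I)$, its entries below the diagonal are
\[
-\bar\omega\,(\lambda_t^{1/2}C_t\Pi_t)(\lambda_s^{-1/2}\Pi_{s+1}^{-1}B_s).
\]
It is thus the triangular part of a matrix of rank at most $n$. Applying Lemma~\ref{lem:rank} and letting $\epsilon\to0$, we obtain $\norm K\le D^n$ for every $k$.

Now take $w_t\equiv-1$. This is the exact run for $F(x)=x-1$. By translation invariance and \eqref{eq:dissipation} with $\omega=0$ and $v=0$, each period multiplies the error by a fixed number of modulus below $1$. So $x_t\to1$. Since the weights are positive and periodic, $\norm{\Lambda^{1/2}x}/\norm{\Lambda^{1/2}w}\to1$ as $k\to\infty$. This gives $\bar\omega\le D^n$, contrary to the hypothesis. Every scheduled method therefore has a failing run.

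\emph{Step 2: the dimension.} The Gram matrix of $g_0,\dots,g_{N-1}$ and the numbers $\norm{x_0}^2$, $\norm{x_N}^2$ and $\delta^2\norm{F(x_t)}^2-\norm{v_t}^2$ are sums of contributions from the planes in \eqref{eq:skew}. Together they form at most $(N+2)^2/2$ real quantities. By Carath\'eodory's theorem for cones, we can keep that many planes and rescale their runs so that all these quantities are unchanged. Hence $p\le(N+2)^2$ suffices.

\emph{Step 3: adaptive methods.} For a positive semidefinite $N\times N$ matrix $H$, evaluate the rules of the method on the leading blocks of $H$. This gives a schedule. Let $\mathcal W(H)$ be the set of Gram matrices of $g_0,\dots,g_{N-1}$ over all failing runs of that schedule. It is nonempty by Step 1. It is convex, since the direct sum of two failing runs scaled by $\sqrt\tau$ and $\sqrt{1-\tau}$ is a failing run.

We next find a compact domain. Under the schedule, $x_t=x_0+\sum_{s<t}k_{ts}(H)g_s$, where $k_{ts}$ is continuous and depends only on the leading $t\times t$ block of $H$. Define recursively
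\[
R_t=2\kappa\Big(1+\sum_{s<t}R_s\max|k_{ts}|\Big),
\]
where the maximum is over positive semidefinite leading blocks with $H_{jj}\le R_j^2$ for $j<t$. The set $\mathcal H=\{H\succeq0:H_{tt}\le R_t^2\text{ for all }t\}$ is compact and convex. Since $\norm{g_t}\le2\kappa\norm{x_t}$, induction on $t$ shows that $\mathcal W(H)\subset\mathcal H$ for $H\in\mathcal H$.

By Step 2, all these failing runs can be realized in one fixed dimension, and their data $(\omega_j,x_0,v)$ are bounded. The schedule depends continuously on $H$, so passing to convergent subsequences shows that $\mathcal W$ has a closed graph. Kakutani's theorem gives $H\in\mathcal W(H)$. In the corresponding failing run, the coefficients are exactly those that the adaptive method selects from the answers it receives. It is therefore a failing run of the adaptive method.
\end{proof}

Combining Theorems~\ref{th:tracking} and~\ref{th:general} gives the logarithmic law.

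\begin{corollary}\label{cor:law}
Let $n^*(\kappa,\delta)$ be the least $n$ for which some adaptive $n$-register method and some $N$ guarantee $\norm{x_N-x^*}\le\frac12\norm{x_0-x^*}$ on all static problems with $F\in\mathcal M(\kappa)$ and relative error $\delta$. Then
\[
\frac{\delta\,\ln\sqrt{\kappa^2-1}}{24\ln(200/\delta)}\ \le\ n^*(\kappa,\delta)\ \le\ \frac{\arccosh\kappa}{2\arccosh(1/\delta)}+\frac32 .
\]
In particular, $n^*(\kappa,\delta)=\Theta(\log\kappa)$ as $\kappa\to\infty$, for every fixed $\delta\in(0,1)$.
\end{corollary}

\section{Conclusion}
In this paper, we have shown that tolerating relative errors on monotone operators requires memory. A constant error level needs logarithmically many stored vectors, and additional iterations cannot replace them. For stationary methods the tradeoff is given by a Chebyshev polynomial, and it is attained by inexact OGD with moving anchors.

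Two questions remain open. First, the bounds in Corollary~\ref{cor:law} agree in their dependence on $\kappa$ but not on $\delta$, and we do not know whether a time-varying method can exceed the tolerance \eqref{eq:threshold}. Second, our treatment of adaptive methods uses continuity. It does not cover discontinuous rules such as accept-reject line searches, or random coefficients that the errors cannot anticipate.

\appendix
\section{Proof of Lemma~\ref{lem:certificate}}\label{app:certificate}

Enlarging $\kappa$, we may assume that $\kappa=T_{2n-1}(1/\bar\delta)$, so that $u_{n-1}=\bar\delta\kappa$. In this proof $C$ depends only on $\bar\delta$, and $\Theta$ is large in terms of $\bar\delta$. Note that $u_k$ is comparable to $e^{2kh}$, with constants depending only on $\bar\delta$.

Put $w=e^{i\theta}-1$, $\Omega=2\tan(\theta/2)$ and $H_k=i\Omega/(i\Omega+\nu_k)$. Then $\gamma_kw/(w+\beta_k)=\Delta_kH_k$. The symbol $\psi$ of $\Psi$ therefore satisfies
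\[
\phi:=1+\psi=1+\sum_{k=1}^{n-1}\Delta_kH_k+\Theta u_{n-1}w .
\]

\emph{Step 1: static certificates.} For $k<n$ let $W_k=\bar\delta^2(\cosh(2kh)-1)$ and $Z_k=0$. Let $W_n=\bar\delta\kappa$ and $Z_n=\bar\delta^2$. Both sequences are nonnegative and nondecreasing. Define
\[
\Phi_k=\bar\delta^2\norm{\hat f}^2-\norm{\psi\hat x+\hat f}^2+2W_k\big(\re\ip{\hat f}{\hat x}-\norm{\hat x}^2\big)+Z_k\big(\kappa^2\norm{\hat x}^2-\norm{\hat f}^2\big).
\]
Maximizing over $\hat f$ gives $\Phi_k\le\varepsilon_k\norm{\hat x}^2$, where
\[
\varepsilon_k=\frac{|W_k-\psi|^2}{1-\bar\delta^2+Z_k}+Z_k\kappa^2-2W_k-|\psi|^2 .
\]
We have $u_{k-1}+u_k=2\cosh(2kh)$ and $\Delta_k=2\tanh h\,\sinh(2kh)$. Substituting these identities, we find
\begin{equation}\label{eq:eps}
\varepsilon_k=\frac{\big|\phi-\frac12(u_{k-1}+u_k)\big|^2-\frac14\Delta_k^2}{\sinh^2h}\quad(k<n),\qquad
\varepsilon_n=2u_{n-1}(u_{n-1}-\re\phi).
\end{equation}

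\emph{Step 2: joining the certificates.} For $1\le k<n$ put $q_k=\Theta\nu_k\le1$ and $M_k=\Omega^2/(\Omega^2+q_k^2)$. Each $M_k$ is a multiplier. Indeed, $1-M_k$ is the real part of
\[
\frac{q_k}{i\Omega+q_k}=\frac{q_k(1+e^{-i\theta})}{(2+q_k)-(2-q_k)e^{-i\theta}},
\]
whose Fourier coefficients are nonnegative and sum to $1$. Put $q_0=0$, $M_0=1$, $M_n=0$ and $\chi_k=M_{k-1}-M_k$. The $\chi_k$ are nonnegative and sum to $1$, and
\begin{equation}\label{eq:chi}
\chi_k\le(\Omega/q_{k-1})^2\quad(k\ge2),\qquad \chi_k\le(q_k/\Omega)^2\quad(k<n).
\end{equation}
The function $\sum_k\chi_kW_k=W_1+\sum_{k=1}^{n-1}(W_{k+1}-W_k)M_k$ is a multiplier, and so is $\sum_k\chi_kZ_k$. Integrating $\sum_k\chi_k\Phi_k$ and applying Proposition~\ref{prop:IQC}, we get
\[
\bar\delta^2\norm f^2-\norm{\Psi x+f}^2\le\frac1{2\pi}\int_{-\pi}^\pi\sum_k\chi_k\varepsilon_k\,\norm{\hat x}^2\,d\theta .
\]
The lemma follows, for $\Theta\ge C/\eta^2$, once we show that
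\begin{equation}\label{eq:goal}
\sum_{k=1}^n\chi_k\varepsilon_k\le C|\phi|^2/\Theta .
\end{equation}

\emph{Step 3: proof of \eqref{eq:goal}.} By symmetry let $0<\theta<\pi$. Let $j$ be the largest index in $\{1,\dots,n-1\}$ with $\nu_j\le\Omega$, or $j=0$ if there is none. We first check that
\begin{equation}\label{eq:philower}
|\phi|\ge u_j/3 .
\end{equation}
The number $1+\sum_k\Delta_kH_k$ has real part at least $u_j/2$, nonnegative imaginary part, and modulus at most $u_{n-1}$. If $\theta\le\pi/2$, then $\re w+\im w\ge0$, so $\re\phi+\im\phi\ge u_j/2$. If $\theta>\pi/2$, then $|w|\ge\sqrt2$, so $|\phi|\ge(\sqrt2\,\Theta-1)u_{n-1}$. Both cases give \eqref{eq:philower}. We now divide the terms of \eqref{eq:goal} into three groups.

\emph{(i) Terms with $k\le j+1$ and $k<n$.} The point $u_{k-1}+\Delta_kH_k$ lies on the circle with diameter $[u_{k-1},u_k]$. Let $d_k$ be its distance from $\phi$. By \eqref{eq:eps}, $\varepsilon_k\le C(u_kd_k+d_k^2)$. Using $|1-H_l|\le\nu_l/\Omega$, $|H_l|\le\Omega/\nu_l$, $|w|\le\Omega$ and $\nu_n=1/\Theta$, we obtain
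\[
d_k\le\sum_{l=1}^{k-1}\frac{\Delta_l\nu_l}{\Omega}+\sum_{l=k+1}^n\frac{u_l\,\Omega}{\nu_l}
\le\frac{Cu_k}{\Theta}\Big(\frac{q_{k-1}}{\Omega}+\frac{\Omega}{q_k}\Big).
\]
Then \eqref{eq:chi} gives $\sqrt{\chi_k}\,d_k\le Cu_k/\Theta$, and so $\chi_k\varepsilon_k\le Cu_k^2/\Theta$. These bounds sum to at most $Cu_j^2/\Theta$.

\emph{(ii) The term $k=n$, when $j=n-1$.} Since $\re w=-|w|^2/2$,
\[
\varepsilon_n=2u_{n-1}\sum_{l=1}^{n-1}\Delta_l\re(1-H_l)+\Theta u_{n-1}^2|w|^2 .
\]
By \eqref{eq:chi}, $\chi_n\re(1-H_l)\le(\nu_l/q_{n-1})^2\le\Theta^{-2}$. Also $\Theta u_{n-1}|w|\le|\phi|+u_{n-1}\le4|\phi|$. Hence $\chi_n\varepsilon_n\le C|\phi|^2/\Theta$.

\emph{(iii) Terms with $k\ge j+2$.} Here $\Omega<\nu_{j+1}$, so \eqref{eq:chi} gives $\chi_k\le\Theta^{6-4(k-j)}\le\Theta^{-(k-j)}$. By \eqref{eq:eps} and \eqref{eq:philower},
\[
\varepsilon_k\le C(|\phi|^2+u_k^2)\le Ce^{4h(k-j)}|\phi|^2 .
\]
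For $\Theta\ge2e^{4h}$ these terms sum to at most $C|\phi|^2/\Theta$.

Adding the three groups and using \eqref{eq:philower} proves \eqref{eq:goal}. \qed

\begin{thebibliography}{99}\small
\bibitem{AZ} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018.
\bibitem{ASS} Y.~Arjevani, S.~Shalev-Shwartz, and O.~Shamir. On lower and upper bounds in smooth and strongly convex optimization. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{Azizian} W.~Azizian, D.~Scieur, I.~Mitliagkas, S.~Lacoste-Julien, and G.~Gidel. Accelerating smooth games by manipulating spectral shapes. In \emph{AISTATS}, 2020.
\bibitem{BZJ} M.~Blanchard, J.~Zhang, and P.~Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. In \emph{COLT}, 2023.
\bibitem{CL} L.~Chen and L.~Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{J. Mach. Learn. Res.}, 25, 2024.
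\bibitem{DV} P.~Dewilde and A.-J.~van der Veen. \emph{Time-Varying Systems and Computations}. Kluwer, 1998.
\bibitem{FM} V.~Faber and T.~Manteuffel. Necessary and sufficient conditions for the existence of a conjugate gradient method. \emph{SIAM J. Numer. Anal.}, 21, 1984.
\bibitem{Gannot} O.~Gannot. A frequency-domain analysis of inexact gradient methods. \emph{Math. Program.}, 194, 2022.
\bibitem{GK} I.~Gohberg and M.~G.~Krein. \emph{Theory and Applications of Volterra Operators in Hilbert Space}. AMS, 1970.
\bibitem{HSL} B.~Hu, P.~Seiler, and L.~Lessard. Analysis of biased stochastic gradient descent using sequential semidefinite programs. \emph{Math. Program.}, 187, 2021.
\bibitem{Kakutani} S.~Kakutani. A generalization of Brouwer's fixed point theorem. \emph{Duke Math. J.}, 8, 1941.
\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.
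\bibitem{Marsden} A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. In \emph{COLT}, 2022.
\bibitem{MR} A.~Megretski and A.~Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Trans. Automat. Control}, 42, 1997.
\bibitem{MT} A.~Megretski and S.~Treil. Power distribution inequalities in optimization and robustness of uncertain systems. \emph{J. Math. Systems Estim. Control}, 3, 1993.
\bibitem{Oustaloup} A.~Oustaloup, F.~Levron, B.~Mathieu, and F.~M.~Nanot. Frequency-band complex noninteger differentiator: Characterization and synthesis. \emph{IEEE Trans. Circuits Syst. I}, 47, 2000.
\bibitem{Polyak} B.~T.~Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.
\bibitem{SDH} U.~Syed, E.~Dall'Anese, and B.~Hu. Bounds for the tracking error and dynamic regret of inexact online optimization methods: A general analysis via sequential semidefinite programs. arXiv:2303.00937, 2023.
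\bibitem{VG} A.~Vasin and A.~Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
\bibitem{Vasin} A.~Vasin, V.~Krivchenko, D.~Kovalev, F.~Stonyakin, N.~Tupitsa, P.~Dvurechensky, M.~Alkousa, N.~Kornilov, and A.~Gasnikov. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.
\bibitem{ZF} G.~Zames and P.~L.~Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 6, 1968.
\bibitem{ZXSL} J.~Zhang, P.~Xiao, R.~Sun, and Z.-Q.~Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. In \emph{NeurIPS}, 2020.
\end{thebibliography}

\end{document}
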